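# Lexicographic Derivatives of Nonlinear Programs from Inexact Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the linear independence constraint qualification and strong second-order sufficiency, a B-subdifferential element of the solution of a parametric nonlinear program can be obtained from a nonsmooth sensitivity system, using any nonsingular directions matrix. This article studies how accurately such an element can be found when the active index sets are known but the coefficients of the system have errors of size $\delta$. A fixed directions matrix can give an error of order one as $\delta\to0$. For systems of bounded conditioning and sufficiently small $\delta$, the best worst-case error is shown to lie between constant multiples of $2^k\delta$ and $k2^k\delta$. Here $k\ge1$ bounds the number of weakly active constraints in excess of the numerical rank with which the parameters act on them. The constants do not depend on the numbers of variables, constraints, or parameters. A suitably chosen directions matrix attains the upper bound, while the lower bound applies to every method. A deterministic pivoting algorithm, of polynomial cost in real arithmetic, attains error $2^{O(k)}\delta$.

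**Key words.** parametric optimization, lexicographic derivatives, B-subdifferential, inexact data, absolute value equations

**AMS subject classifications.** 49J52, 90C31, 90C33

## 1. Introduction

Stechlinski, Khan, and Barton [16] removed strict complementarity from the sensitivity theory of Fiacco and McCormick [6] for parametric nonlinear programs (NLPs). Under the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC), their sensitivity system turns any nonsingular directions matrix into a lexicographic (L-) derivative, which is a B-subdifferential element of the solution mapping. The coefficients of that system are derivatives evaluated at an exact KKT point, so in practice they are only known approximately. This article asks how many of their digits are needed to obtain a B-subdifferential element, and whether the choice of directions matrix matters.

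It is observed in [16, section 2.2] that L-derivatives inherit some robustness from outer semicontinuity of the B-subdifferential. That property concerns a change of the point at which one fixed mapping is differentiated. An error in the coefficients changes the mapping itself. Example 5.1 shows that an arbitrarily small error in the KKT point can move the computed derivative a fixed distance away from the entire Clarke Jacobian.

The instability can be removed by choosing the directions matrix from the data. The accuracy that is then possible is governed by a corank. Suppose that there are $m$ weakly active constraints and that the parameters act on them with numerical rank at least $m-k$, where $k\ge1$. For systems of bounded conditioning, with known index sets and small coefficient error $\delta$, three results are proved.

- Some directions matrix gives error $O(k2^k\delta)$ for all programs consistent with the data (Theorem 5.3(i)).
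- A directions matrix giving error $2^{O(k)}\delta$ can be computed deterministically at polynomial cost in real arithmetic (Theorem 5.3(ii)).
- No method can guarantee error below $2^k\delta/500$, even for strictly convex quadratic programs (QPs) with two parameters (Theorem 5.4).

Thus $k+O(\log(k+1))$ bits are lost in the worst case, however large $m$ is.

Methods for evaluating L-derivatives of NLP solutions [16, 15] work with exact coefficients; see [13] for a survey. Strong regularity [14] gives Lipschitz stability of solutions, but not of their Jacobians. In the smooth case, Jacobian error bounds follow from linear perturbation theory [3]. The closest nonsmooth results known to the author are those of Bolte, Pauwels, and Vaiter [4] and Grazzi, Pontil, and Salzo [7] for piecewise smooth contractions. They measure the distance to a conservative Jacobian, which can be larger than the Clarke Jacobian. The explicit constants in [7] also depend on the distance to inactive pieces, so they are not uniform over problems of given conditioning. The bounds here are uniform and concern the B-subdifferential itself.

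Several established devices are used: the absolute value form of a complementarity problem [19], Kadets's covering theorem [8], thresholding onto coordinate subspaces as in width estimates [18], iterated rounding [1], and the fixing of large variables as in [17]. The lower bound adapts the planar folding of Ben-Tal and Nemirovski [2]. Parametric programs with exponentially many pieces go back to Murty [11]. Here it is necessary in addition that *every* Jacobian of one program be far from *every* Jacobian of a nearby one.

Section 2 collects background material. Section 3 proves the existence of stable directions for absolute value equations, and section 4 computes them. Section 5 contains the results for NLPs, and section 6 concludes.

## 2. Background material

The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. For vectors, $|\cdot|$, $\max$, $\min$, and inequalities act componentwise. The $i$th row of a matrix $J$ is $J_i$, and $J_{T,\bullet}$ consists of the rows indexed by $T$. A *signature* $\Sigma$ is a diagonal matrix with diagonal entries $\Sigma_i=\pm1$. Balls are closed.

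### 2.1. The sensitivity system

Consider
$$
\min_{x\in\mathbb R^n} f(p,x)\quad\text{s.t.}\quad g(p,x)\le0, \tag{1}
$$
where $p\in\mathbb R^q$ and $f,g$ are $C^2$. Let $(p^0,x^0,\mu^0)$ be a KKT point satisfying LICQ and SSOSC. Let $A^+$ and $A^0$ be its strongly and weakly active sets, let $A=A^+\cup A^0$, and put $m=|A^0|$. With $L$ the Lagrangian, the *data* of (1) at this point are
$$
\mathcal D=(H,B,G,F)=(\nabla^2_{xx}L,\ \nabla^2_{xp}L,\ \mathrm J_xg_A,\ \mathrm J_pg_A).
$$
Subscripts $+$ and $0$ select the rows of $G$ and $F$ in $A^+$ and $A^0$. For tuples with the same dimensions and index sets, $\|\mathcal D-\mathcal D^*\|$ is the largest norm of the four differences.

A tuple is *admissible* if $G$ has full row rank and $H$ is symmetric and positive definite on $\ker G_+$. These conditions are LICQ and SSOSC. Every admissible tuple is the data of a QP at $(p,x)=(0,0)$: minimize $\frac12x^{\mathrm T}Hx+x^{\mathrm T}Bp-\mathbf 1^{\mathrm T}G_+x$ subject to $Gx+Fp\le0$.

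By [16, Theorem 5.1 and Lemma 5.4], the local solution mapping $s=(\tilde x,\tilde\mu_{A^+},\tilde\mu_{A^0})$ is piecewise differentiable. Its directional derivative $y(d)=s'(p^0;d)$ is the unique solution $(\xi,\lambda,z)$ of
$$
H\xi+G_+^{\mathrm T}\lambda+G_0^{\mathrm T}z=-Bd,\qquad G_+\xi=-F_+d,\qquad \min(-F_0d-G_0\xi,\ z)=0. \tag{2}
$$
For a nonsingular $P\in\mathbb R^{q\times q}$, the L-derivative [12] is the matrix of the linear map obtained by directionally differentiating $y$ at the successive columns of $P$. It depends only on $\mathcal D$ and $P$, and is written $\mathrm J_{\mathrm L}(\mathcal D;P)$. It belongs to the B-subdifferential $\partial^{\mathrm B}s(p^0)$, the set of limits of Jacobians of $s$ at points tending to $p^0$ [9]. The definition immediately gives the following fact:

**(L)** If $y$ is linear with matrix $Y$ near some $d\ne0$, then $\mathrm J_{\mathrm L}(\mathcal D;P)=Y$ for every nonsingular $P$ with first column $d$. In particular, $Y\in\partial^{\mathrm B}s(p^0)$.

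Almost every $d$ has this property; compare the use of random directions in [10]. The task below is to find a direction whose matrix $Y$ remains accurate under perturbation.

### 2.2. Coverings by convex sets

**Theorem 2.1** (Kadets [8]). *If a Euclidean ball of radius $r$ is covered by finitely many convex bodies, then their inradii sum to at least $r$.*

## 3. Absolute value equations: Existence of stable directions

Sections 3 and 4 concern the equation
$$
u=S|u|+Cd,\qquad u\in\mathbb R^m,\quad d\in\mathbb R^q. \tag{3}
$$
Fix $0<\rho<1$, $\gamma\ge1$, and $1\le k\le m$. It is assumed that $\|S\|\le\rho$, that $\|C\|\le\gamma$, and that $C$ has at least $m-k$ singular values that are at least $1/\gamma$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\rho$ and $\gamma$. Put
$$
a=\frac{2}{1-\rho},\qquad \ell=\frac{\gamma}{1-\rho}.
$$

By contraction, (3) has a unique solution $u(d)$, which is positively homogeneous and $\ell$-Lipschitz. For a signature $\Sigma$, define
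$$
J_\Sigma=(I-S\Sigma)^{-1}C,\qquad \mathcal K_\Sigma=\{d:\Sigma J_\Sigma d\ge0\}=\{d:\Sigma u(d)\ge0\}.
$$
On the polyhedral cone $\mathcal K_\Sigma$, called a *cell*, $u(d)=J_\Sigma d$. The cells with nonempty interior cover $\mathbb R^q$, because their union is closed and dense.

Let $C^\dagger$ be the pseudoinverse of the truncation of $C$ to its $m-k$ largest singular values. Choose $E\in\mathbb R^{k\times m}$ with orthonormal rows so that
$$
CC^\dagger+E^{\mathrm T}E=I,\qquad \|C^\dagger\|\le\gamma .
$$
Define weights $\omega_i=(\|(E^{\mathrm T})_i\|^2+1/m)^{1/2}$. Then
$$
\|\omega\|^2=k+1,\qquad m^{-1/2}\le\omega_i\le\sqrt2,\qquad |(E^{\mathrm T}\eta)_i|\le\omega_i\|\eta\|. \tag{4}
$$

Stars denote the objects belonging to a second equation (3), whose coefficients satisfy
$$
\|S^*-S\|\le\delta,\qquad \|C^*-C\|\le\delta,\qquad \delta\le\frac{1-\rho}{2(1+\gamma)}. \tag{5}
$$
The first lemma shows that a residual can be removed by adjusting $d$ while moving $u$ in only $k$ dimensions.

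**Lemma 3.1.** *Assume (5). Given $v\in\mathbb R^m$ and $d\in\mathbb R^q$, let $e=v-S^*|v|-C^*d$. There exist $\eta\in\mathbb R^k$ and $d^*\in\mathbb R^q$ such that*
$$
u^*(d^*)=v+E^{\mathrm T}\eta,\qquad \|\eta\|\le a\|e\|,\qquad \|d^*-d\|\le\gamma a\|e\|.
$$

*Proof.* Seek $\eta=Eh$ and $d^*=d-C^\dagger h$ with $h\in\mathbb R^m$. The required equation becomes
$$
h=-e+S^*\bigl(|v+E^{\mathrm T}Eh|-|v|\bigr)-(C^*-C)C^\dagger h. \tag{6}
$$
The right-hand side equals $-e$ at $h=0$ and has Lipschitz constant at most $\rho+\delta+\gamma\delta\le(1+\rho)/2$. It therefore has a fixed point with $\|h\|\le a\|e\|$. ∎

**Definition 3.2.** *Let $0<\theta\le1$. A pair $(d,\Sigma)$ with $0\ne d\in\mathcal K_\Sigma$ has* margin $\theta$ *if*
$$
|u_i(d)|\ge\theta\,\|d\|\,\min\bigl(\omega_i,\|(J_\Sigma)_i\|\bigr)\qquad\text{for all } i .
$$

For such a pair, every nonzero row of $J_\Sigma$ gives a strict inequality at $d$, so $d$ is interior to $\mathcal K_\Sigma$. The minimum reflects two ways in which an index can be harmless: its sign survives the correction in Lemma 3.1, or its gradient is so small that its sign hardly matters.

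**Lemma 3.3.** *Assume (5), and let $(d,\Sigma)$ have margin $\theta$. Then there is a signature $\Sigma^*$ such that $\mathcal K^*_{\Sigma^*}$ has nonempty interior and*
$$
\|\Sigma^*J^*_{\Sigma^*}-\Sigma J_\Sigma\|\lesssim\delta/\theta .
$$

*Proof.* Normalize $\|d\|=1$ and apply Lemma 3.1 with $v=u(d)$. The residual has norm $\lesssim\delta$, so $\|\eta\|\lesssim\delta$. Choose a cell $\mathcal K^*_{\Sigma^*}$ that has nonempty interior and contains $d^*$. All the matrices $J_\Sigma$ and $J^*_\Sigma$ have norm $\lesssim1$, so the claim is immediate if $\|\eta\|\ge\theta$.

Suppose that $\|\eta\|<\theta$. If $\Sigma_i^*\ne\Sigma_i$, then $v_i$ and $v_i+(E^{\mathrm T}\eta)_i$ have weakly opposite signs. Hence
$$
|v_i|\le|(E^{\mathrm T}\eta)_i|<\theta\omega_i .
$$
Definition 3.2 now gives $\theta\|(J_\Sigma)_i\|\le|(E^{\mathrm T}\eta)_i|$. Summing squares over these indices yields
$$
\|(\Sigma^*-\Sigma)J_\Sigma\|\le2\|\eta\|/\theta .
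$$
The result follows from the identity
$$
J_{\Sigma^*}-J_\Sigma=(I-S\Sigma^*)^{-1}S(\Sigma^*-\Sigma)J_\Sigma
$$
and the bound $\|J^*_{\Sigma^*}-J_{\Sigma^*}\|\lesssim\delta$. ∎

A pair with a large margin is constructed in two stages. First, all but $k$ signs are secured.

**Lemma 3.4.** *Let $\theta=1/(4\gamma\sqrt{k+1})$. There is a $d^0$ with $\|d^0\|\le1$ such that $|u_i(d^0)|\ge\theta\omega_i$ for at least $m-k$ indices.*

*Proof.* Assume $m>k$, since otherwise there is nothing to prove. Let $V$ be the range of $C^\dagger$, which has dimension $m-k$. The map $\Psi(v)=C^\dagger(v-S|v|)$ is $2\gamma$-Lipschitz and satisfies $\Psi(u(d))=d$ on $V$. Define
$$
\Theta_i(v)=\operatorname{sign}(v_i)\max(|v_i|-\theta\omega_i,0),\qquad \phi=\Psi\circ\Theta\circ u .
$$
For $d\in V$, (4) gives $\|\phi(d)-d\|\le2\gamma\theta\|\omega\|=1/2$. If $b\in V$ and $\|b\|\le1/2$, then $d\mapsto b+d-\phi(d)$ maps the unit ball of $V$ continuously into itself. By Brouwer's theorem, $b=\phi(d^0)$ for some $d^0$ in that ball.

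The map $\Psi$ is linear on each orthant. It therefore sends the vectors with fewer than $m-k$ nonzero entries into a finite union of proper subspaces of $V$. Choose $b$ outside this union. Then $\Theta(u(d^0))$ has at least $m-k$ nonzero entries, as required. ∎

The secured indices can be eliminated. Partition $\{1,\dots,m\}$ into $R$ and $T$, and fix signs $\Sigma_R$. Let $\bar u(d)$ solve (3) with $|u_R|$ replaced by $\Sigma_Ru_R$. This mapping is also $\ell$-Lipschitz. By uniqueness, it agrees with $u$ wherever $\Sigma_Ru_R\ge0$ or $\Sigma_R\bar u_R\ge0$. With $Z=(I-S_{RR}\Sigma_R)^{-1}$,
$$
\bar u_R=Z\bigl(S_{RT}|\bar u_T|+C_{R,\bullet}d\bigr),\qquad \bar u_T=\bar S|\bar u_T|+\bar Cd, \tag{7}
$$
where
$$
\bar S=S_{TT}+S_{TR}\Sigma_RZS_{RT},\qquad \bar C=C_{T,\bullet}+S_{TR}\Sigma_RZC_{R,\bullet}.
$$
The reduced matrix satisfies $\|\bar S\|\le\rho$. Indeed, if $b=ZS_{RT}v$, then $(b,\bar Sv)=S(\Sigma_Rb,v)$, so $\|b\|^2+\|\bar Sv\|^2\le\rho^2(\|b\|^2+\|v\|^2)$. Moreover, for every signature $\Sigma$ extending $\Sigma_R$,
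$$
(J_\Sigma)_{T,\bullet}=(I-\bar S\Sigma_T)^{-1}\bar C. \tag{8}
$$

**Lemma 3.5.** *Let $C\ne0$, $0<\theta\le1$, and $t\ge\max(1,|T|)$. Suppose that $\|d^0\|\le1$ and $\Sigma_iu_i(d^0)\ge\theta\omega_i$ for $i\in R$. Let $D$ be the row space of $\bar C$. There is a ball $\mathcal B$ in an affine space $d^1+D$, with center $d^1$ and radius $r$ satisfying $\|d^1\|\lesssim1$ and $\theta/\sqrt t\lesssim r\le\theta/4$, such that the following hold.*

(i) *On $\mathcal B$, $\Sigma_iu_i\ge\theta\omega_i/2$ for all $i\in R$.*

(ii) *If $\mathcal B\cap\mathcal K_\Sigma$ contains a ball of $d^1+D$ with center $d$ and radius $r'\in(0,r]$, then $(d,\Sigma)$ has a margin $\gtrsim r'$.*

*Proof.* By (7), when $d$ changes by an element of $D$, the vector $\bar u_R$ changes by an element of
$$
W=Z\bigl(\operatorname{range}S_{RT}+C_{R,\bullet}D\bigr),\qquad \dim W\le2t .
$$
For $i\in R$, let $\nu_i$ be the norm of the projection of the $i$th coordinate vector onto $W$. Then $\|\nu\|^2\le2t$, and $|w_i|\le\nu_i\|w\|$ for $w\in W$.

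Put $\alpha=\theta/(4a\sqrt{2t})$ and $v=u(d^0)+\alpha(\Sigma_R\nu,0)$. The residual of $(v,d^0)$ in (3) has norm at most $2\alpha\|\nu\|\le\theta/(2a)$. Lemma 3.1 with $\delta=0$ supplies $d^1$ such that $\|d^1\|\le1+\gamma/2$ and $u(d^1)=v+E^{\mathrm T}\eta$, where $\|\eta\|\le\theta/2$. By (4),
$$
\Sigma_iu_i(d^1)\ge\theta\omega_i/2+\alpha\nu_i\qquad(i\in R).
$$
Take $r=\alpha/\ell$. On $\mathcal B$, each $\bar u_i$ with $i\in R$ differs from its value at $d^1$ by at most $\nu_i\ell r=\alpha\nu_i$. Thus (i) holds for $\bar u$, and consequently $\bar u=u$ on $\mathcal B$.

In (ii), $\Sigma$ extends $\Sigma_R$ by (i). For $i\in T$, the row $(J_\Sigma)_i$ lies in $D$ by (8). Since the linear function $\Sigma_i(J_\Sigma)_i$ is nonnegative on the smaller ball, $|u_i(d)|\ge r'\|(J_\Sigma)_i\|$. For $i\in R$, (i) gives $|u_i(d)|\ge r'\omega_i$. As $J_\Sigma\ne0$, these inequalities force $d\ne0$. Finally, $\|d\|\lesssim1$. ∎

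**Theorem 3.6.** *Equation (3) has a pair with a margin $\gtrsim 1/(k2^k)$.*

*Proof.* If $C=0$, every pair with $d\ne0$ has margin $1$. Otherwise, Lemmas 3.4 and 3.5 with $t=|T|=k$ give a ball $\mathcal B$ of radius $r\gtrsim1/k$ that meets at most $2^k$ cells. The intersections $\mathcal B\cap\mathcal K_\Sigma$ with nonempty interior in $d^1+D$ cover $\mathcal B$. By Theorem 2.1, one of them contains a ball of radius $2^{-k}r$. (If $D=\{0\}$, all these balls are the same point and the assertion is trivial.) Lemma 3.5(ii) completes the proof. ∎

## 4. Computation of stable directions

The two existence theorems used above are now replaced by constructions. Rounding takes the place of Brouwer's theorem, at the price of leaving $O(k)$ signs undecided.

**Lemma 4.1.** *There is a $\theta\in(0,1]$ with $\theta\gtrsim1/k$ for which the construction below gives a point $d^0$ satisfying $\|d^0\|\le1$ and $|u_i(d^0)|\ge2\theta\omega_i$ for all but at most $(1+16a^2)k$ indices.*

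*Proof.* Let $\tau_i=\min(1,4a\sqrt k\,\omega_i)$. Then $\tau_i\ge\omega_i/2$ and $\|\tau\|\lesssim k$. Iterate the contraction
$$
\zeta\mapsto ES\max(\tau,|E^{\mathrm T}\zeta|)
$$
on $\mathbb R^k$ from $0$, until $b=\max(\tau,|E^{\mathrm T}\zeta|)$ satisfies $\|\zeta-ESb\|\le\sqrt k$. All iterates have norm at most $\|\tau\|/(1-\rho)$.

Start from $v=E^{\mathrm T}\zeta$. While more than $k$ indices satisfy $|v_i|<\tau_i$, choose a nonzero vector of $\ker E$ supported on them, and move $v$ along it until one of these inequalities first becomes an equality. This stops after at most $m$ moves. At that point $Ev=\zeta$, and $|v|=b$ except in at most $k$ entries, each of which differs by at most $1$.

Put $d=C^\dagger(v-S|v|)$. The residual of $(v,d)$ is $E^{\mathrm T}(\zeta-ES|v|)$, which has norm at most $2\sqrt k$. Lemma 3.1 with $\delta=0$ gives a point $d^*$ with $\|d^*\|\lesssim k$ and
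$$
u(d^*)=v+E^{\mathrm T}\eta,\qquad \|\eta\|\le2a\sqrt k .
$$
If $\tau_i<1$, then $|(E^{\mathrm T}\eta)_i|\le\tau_i/2$ by (4). Among the indices with $\tau_i=1$, this inequality fails at most $4\|\eta\|^2\le16a^2k$ times. Hence $|u_i(d^*)|\ge\tau_i/2\ge\omega_i/4$ for all but $(1+16a^2)k$ indices. Rescaling $d^*$ gives $d^0$. ∎

Pivoting takes the place of Kadets's theorem. The direction is moved along a dominant singular vector of the reduced system, and only the signs of large components are fixed.

**Algorithm 1.** Compute a stable direction for (3), with $C\ne0$.

1. Compute $d^0$ and $\theta$ as in Lemma 4.1. Set $R=\{i:|u_i(d^0)|\ge\frac32\theta\omega_i\}$, record the signs $\Sigma_R$, and let $T$ be the complement of $R$.
2. Let $d$ and $r$ be the center and radius of the ball $\mathcal B$ in Lemma 3.5.
3. While $T\ne\emptyset$ and $\bar C\ne0$, do the following.
   - (a) Take a dominant unit right singular vector $h$ of $\bar C$, signed so that $(\bar Ch)^{\mathrm T}\bar Cd\ge0$. Set $d\leftarrow d+rh/2$.
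   - (b) Apply $v\leftarrow\bar S|v|+\bar Cd$ to $v=0$ a total of $\lceil\log(8|T|)/\log(1/\rho)\rceil$ times.
   - (c) Choose $j\ge1$ such that the $j$ largest entries of $|v|$ are at least $\|v\|/(2j)$.
   - (d) Move these $j$ indices from $T$ to $R$, with the signs they have in $v$. Recompute $\bar S$ and $\bar C$, and set $r\leftarrow(1-\rho)r/(16j)$.
4. Set $\Sigma_T=I$ and return $(d,\Sigma)$.

**Theorem 4.2.** *Algorithm 1 returns a pair with margin $c^{-k}$, where $c>1$ depends only on $\rho$ and $\gamma$. For fixed $\rho$ and $\gamma$, it can be implemented in real arithmetic with $O(k)$ singular value decompositions and a number of arithmetic operations, comparisons, and square roots that is polynomial in $m$ and $q$.*

*Proof.* Let $D$ and $\mathcal B$ be as in step 2. The loop maintains the following invariant: the ball in $d+D$ with center $d$ and radius $r$ lies in $\mathcal B$, and $\Sigma_Ru_R\ge0$ on it. In particular, $u=\bar u$ on that ball.

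Assume the invariant at the start of a pass. Equation (8), applied to the initial and current partitions, shows that the rows of the current $\bar C$ lie in $D$. Hence $h\in D$. After step 3(a), (7) gives
$$
\|u_T(d)\|\ge\|\bar Cd\|/2\ge r\|\bar C\|/4 .
$$
Step 3(b) gives $\|v-u_T(d)\|\le\|u_T(d)\|/(8|T|)$. An index $j$ as in step 3(c) exists because $\sum_{j\ge1}(2j)^{-2}<1$. Each selected component of $u_T(d)$ therefore has the same sign as in $v$, and has magnitude at least
$$
\Bigl(\frac7{16j}-\frac1{8|T|}\Bigr)\|u_T(d)\|\ge\frac{r\|\bar C\|}{16j}.
$$
Since $\bar u_T$ is Lipschitz with constant $\|\bar C\|/(1-\rho)$, these signs persist weakly on the new ball. That ball lies in the old one, so the invariant is preserved.

At termination, either $T$ is empty or $u_T=0$ on the final ball. The final ball thus lies in $\mathcal B\cap\mathcal K_\Sigma$. A pass that fixes $j$ signs divides $r$ by $8aj\le(8a)^j$. At most $(1+16a^2)k$ signs are fixed in the loop, and the initial radius is $\gtrsim k^{-3/2}$. Lemma 3.5(ii) gives the claimed margin.

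It remains to show that steps 1 and 2 need only finitely many iterations. The iteration for $\zeta$ stops after $O(\log(k+1))$ steps. In step 1, it suffices to know $u(d^0)$ to within $\theta/(2\sqrt m)$. By (4), the resulting set $R$ then contains every index with $|u_i(d^0)|\ge2\theta\omega_i$ and satisfies the hypothesis of Lemma 3.5. In step 2, it suffices to know $d^1$ to within $\theta/(4\ell\sqrt m)$. Such a translation of $\mathcal B$ preserves Lemma 3.5(i) with $\theta/4$ in place of $\theta/2$, which is all that part (ii) uses. These points are obtained from the contractions (3) and (6), whose fixed points are Lipschitz in their inputs, so $O(\log(m+1))$ iterations suffice. The remaining work is linear algebra and sorting. ∎

## 5. Lexicographic derivatives of solutions from inexact data

The need to choose the directions matrix is illustrated first.

*Example 5.1.* Consider
$$
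\min_{x\in\mathbb R^3}\ \tfrac12\|x\|^2+p_2(x_2-x_1)+p_1x_3(x_1+x_2)\quad\text{s.t.}\quad x_1,x_2\ge0
$$
at $p^0=0$ and $x^0=0$. LICQ and SSOSC hold, and both constraints are weakly active. Near $p^0$,
$$
\tilde x(p)=\frac{\bigl(\max(p_2,0),\ \max(-p_2,0),\ -p_1|p_2|\bigr)}{1-p_1^2}.
$$
The two elements of $\partial^{\mathrm B}\tilde x(0)$ have first column zero and second columns $(1,0,0)$ and $(0,-1,0)$.

Suppose that the data are evaluated at the approximate solution $(0,0,\varepsilon)$, with $\varepsilon>0$ and the correct index sets. Then $H=I$, and $B$ has rows $(\varepsilon,-1)$, $(\varepsilon,1)$, and $(0,0)$. For $d$ near $(1,0)$, system (2) has $\xi=0$. By (L), the choice $P=I$ returns the zero matrix as the primal derivative. Its distance from the Clarke Jacobian $\operatorname{conv}\partial^{\mathrm B}\tilde x(0)$ is $1/\sqrt2$ for every $\varepsilon>0$.

For admissible data, define
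$$
K=\begin{bmatrix}H&G_+^{\mathrm T}\\G_+&0\end{bmatrix},\qquad
M=[G_0\ \ 0]K^{-1}\begin{bmatrix}G_0^{\mathrm T}\\0\end{bmatrix},\qquad
Q=[G_0\ \ 0]K^{-1}\begin{bmatrix}B\\F_+\end{bmatrix}-F_0 .
$$
The matrix $K$ is nonsingular, and $M$ is symmetric positive definite. To see the latter, let $z\ne0$ and $(\xi,\lambda)=K^{-1}(G_0^{\mathrm T}z,0)$. Then $G_+\xi=0$, LICQ gives $\xi\ne0$, and $z^{\mathrm T}Mz=\xi^{\mathrm T}H\xi>0$. The matrix $Q$ is the parametric Jacobian of the slacks $-g_{A^0}$ along the solution of the program from which the weakly active constraints have been deleted.

**Definition 5.2.** *For $\Lambda\ge2$ and an integer $k\ge1$, the class $\mathcal C(\Lambda,k)$ consists of the admissible data, of any dimensions, such that*

(i) *the norms of $H$, $B$, $G$, $F$, $K^{-1}$, and $M^{-1}$ are at most $\Lambda$;*

(ii) *$Q$ has at least $m-k$ singular values that are at least $1/\Lambda$.*

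In the next theorem these conditions are imposed on the available data $\mathcal D$, so they can be checked. The unknown exact program is marked by a star.

**Theorem 5.3.** *For each $\Lambda\ge2$, there are constants $c>1$ and $\delta_0>0$, depending only on $\Lambda$, such that the following hold for all $k\ge1$ and $\mathcal D\in\mathcal C(\Lambda,k)$.*

(i) *There is an orthogonal matrix $P$ with the following property. Let any program (1) have a KKT point that satisfies LICQ and SSOSC and has the same dimensions and index sets as $\mathcal D$. If its data satisfy $\|\mathcal D^*-\mathcal D\|\le\delta\le\delta_0$, then its solution mapping $s^*$ satisfies*
$$
\operatorname{dist}\bigl(\mathrm J_{\mathrm L}(\mathcal D;P),\ \partial^{\mathrm B}s^*(p^0)\bigr)\le c\,k2^k\delta. \tag{9}
$$

(ii) *An orthogonal $P$ for which (9) holds with right-hand side $c^k\delta$ can be computed deterministically from $\mathcal D$, $\Lambda$, and $k$, together with $\mathrm J_{\mathrm L}(\mathcal D;P)$. For fixed $\Lambda$, the cost is polynomial in $n$ and $q$, in the sense of Theorem 4.2.*

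*Proof.* If $m=0$, then (2) is linear and the result is the usual perturbation bound for $K^{-1}$. Otherwise, replace $k$ by $\min(k,m)$. Eliminating $(\xi,\lambda)$ from (2) leaves
$$
w=Mz+Qd,\qquad \min(w,z)=0 .
$$
With $u=z-w$ and $|u|=z+w$, this is equation (3) for
$$
S=(I+M)^{-1}(I-M),\qquad C=-2(I+M)^{-1}Q .
$$
The spectrum of $M$ lies in $[\Lambda^{-1},\Lambda^3]$, and $\|Q\|\le3\Lambda^3$. The assumptions of section 3 therefore hold with $\rho=(\Lambda^3-1)/(\Lambda^3+1)$ and $\gamma=6\Lambda^4$.

Since $2z=(I+S)|u|+Cd$, back substitution gives
$$
y(d)=Y_1|u(d)|+Y_0d
$$
for certain matrices $Y_0$ and $Y_1$. The matrices $S,C,Y_0,Y_1$ are formed from the data by a fixed number of sums and products and by inverting $K$ and $I+M$. They are thus bounded in terms of $\Lambda$. For $\delta\le\delta_0(\Lambda)$, they differ from their starred counterparts by $\lesssim\delta$. After reducing $\delta_0$, condition (5) holds with a constant multiple of $\delta$.

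Let $(d,\Sigma)$ have margin $\theta$, and let $P$ be orthogonal with first column $d/\|d\|$. By (L),
$$
\mathrm J_{\mathrm L}(\mathcal D;P)=Y_1\Sigma J_\Sigma+Y_0 .
$$
Take $\Sigma^*$ from Lemma 3.3. Its cell has nonempty interior, so (L) also gives $Y_1^*\Sigma^*J^*_{\Sigma^*}+Y_0^*\in\partial^{\mathrm B}s^*(p^0)$. Hence
$$
\operatorname{dist}\bigl(\mathrm J_{\mathrm L}(\mathcal D;P),\ \partial^{\mathrm B}s^*(p^0)\bigr)\lesssim\delta/\theta. \tag{10}
$$
Theorems 3.6 and 4.2 now give (i) and (ii), respectively. If $C=0$, any $d\ne0$ serves in both parts. ∎

The margin of a given pair is directly computable. Thus (10) is also an a posteriori error bound, which may be much smaller than (9). In the worst case, however, the factor $2^k$ is unavoidable.

**Theorem 5.4.** *For every $k\ge1$, there is a $\delta_k>0$ with the following property. For each $0<\delta\le\delta_k$, there are two strictly convex QPs*
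$$
\min_{x\in\mathbb R^{k+2}}\ \tfrac12x^{\mathrm T}H^\pm x+x^{\mathrm T}B^\pm p\quad\text{s.t.}\quad x\ge0,\qquad p\in\mathbb R^2, \tag{11}
$$
*whose data at $p^0=0$ belong to $\mathcal C(2,k)$ and satisfy $\|\mathcal D^+-\mathcal D^-\|=\delta$, while*
$$
\|X^+-X^-\|\ge\frac{2^k\delta}{250}\qquad\text{for all }X^\pm\in\partial^{\mathrm B}\tilde x^\pm(0).
$$

*Proof.* A triangular complementarity problem is constructed first, and then made symmetric by scaling.

Let $m=k+2$. For $1\le j\le m-1$, put $\beta_j=2\pi/2^j$ and $n_j=(\sin\beta_j,-\cos\beta_j)$. Starting from $v_0=p$, define
$$
w_j=z_j+n_j^{\mathrm T}v_{j-1},\qquad \min(w_j,z_j)=0,\qquad v_j=v_{j-1}+2z_jn_j. \tag{12}
$$
Step $j$ leaves $v_{j-1}$ unchanged if $n_j^{\mathrm T}v_{j-1}\ge0$, and otherwise reflects it in the line of angle $\beta_j$. By induction, $v_j$ has norm $\|p\|$ and polar angle in $[0,\beta_j]$. With $\beta=\beta_{m-1}=\pi2^{-k}$, the second component of $v_{m-1}$ lies in $[0,\beta\|p\|]$.

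Since $n_1=(0,1)$ and $n_2=(1,0)$, one also has $p_2+2z_1=|p_2|$ and $p_1+2z_2=|p_1|$. Add the final relation
$$
w_m=z_m+(v_{m-1})_2\pm2\beta(p_1+p_2+2z_1+2z_2),\qquad\min(w_m,z_m)=0. \tag{13}
$$
Two properties follow.

(a) The solution satisfies $\pm(w_m-z_m)\ge\beta\|p\|$.

(b) Impose either $z_j=0$ or $w_j=0$ for each $j$, without regard to feasibility. Then $w_m-z_m$ becomes a linear function of $p$ whose gradient has norm at least $1-2\sqrt2\beta$. Indeed, $v_{m-1}$ is then an orthogonal transformation of $p$, and the last parenthesis in (13) equals $\pm p_1\pm p_2$.

Write (12)–(13) as $w=(I+N^\pm)z+Q^\pm p$. Here $N^\pm$ is strictly lower triangular and $N^\pm_{21}=0$. For $\varepsilon>0$, let $\Delta=\operatorname{diag}(1,1,\varepsilon,\dots,\varepsilon^k)$ and set
$$
H^\pm=I+\Delta N^\pm\Delta^{-1}+(\Delta N^\pm\Delta^{-1})^{\mathrm T},\qquad B^\pm=\Delta Q^\pm .
$$
As $\varepsilon\to0$, $H^\pm$ tends to $I$ and $B^\pm$ tends to a matrix with orthonormal columns. All constraints in (11) are weakly active at $p^0=0$, and $K=H$, $M=H^{-1}$, $Q=-H^{-1}B$. Both programs are therefore strictly convex, with data in $\mathcal C(2,k)$, for small $\varepsilon$. The two systems differ only in the last term of (13), so
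$$
\|H^+-H^-\|=8\sqrt2\,\beta\varepsilon^k,\qquad \|B^+-B^-\|=4\sqrt2\,\beta\varepsilon^k .
$$
Choose $\varepsilon$ so that $\delta=8\sqrt2\,\beta\varepsilon^k$.

With $x=\Delta z$ and $\mu=\Delta w$, the KKT conditions of (11) become
$$
w=\bigl(I+N^\pm+\Delta^{-2}(N^\pm)^{\mathrm T}\Delta^2\bigr)z+Q^\pm p,\qquad\min(w,z)=0 .
$$
The added matrix is $O(\varepsilon^2)$. All principal submatrices of $I+N^\pm$ are nonsingular, so for each choice in (b) the corresponding linear solution converges as $\varepsilon\to0$. The complementarity solutions also converge, uniformly on $\|p\|=1$: they are bounded, and every limit point solves (12)–(13), whose solution is unique. For small $\varepsilon$, property (a) thus holds with $\beta/2$ in place of $\beta$, and (b) holds with the bound $1-3\beta$.

It follows that $\tilde x^+_m\equiv0$, whereas $\tilde x^-_m=\varepsilon^k(z_m-w_m)$. On each linear piece, the gradient of $\tilde x_m^-$ has norm at least
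$$
\varepsilon^k\max(\beta/2,\,1-3\beta)\ge\frac{\varepsilon^k}{7}=\frac{2^k\delta}{56\sqrt2\,\pi}\ge\frac{2^k\delta}{250}.
$$
Comparing the last rows of $X^+$ and $X^-$ proves the claim. ∎

Consider an arbitrary rule that receives $\mathcal D\in\mathcal C(\Lambda,k)$ and $\delta$, and returns a matrix. Its worst-case error is the supremum of the distance from that matrix to $\partial^{\mathrm B}s^*(p^0)$, over all such $\mathcal D$ and all exact programs allowed in Theorem 5.3. Let $\operatorname{err}(\Lambda,k,\delta)$ be the infimum of this error over all rules.

**Corollary 5.5.** *For $\Lambda\ge2$, $k\ge1$, and $0<\delta\le\min(\delta_0,\delta_k)$,*
$$
\frac{2^k\delta}{500}\le\operatorname{err}(\Lambda,k,\delta)\le c\,k2^k\delta .
$$

*Proof.* The upper bound is (9). On input $\mathcal D^+$, either program of Theorem 5.4 may be the exact one. The triangle inequality gives the lower bound. ∎

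*Remark 5.6.* The exponential loss is specific to the B-subdifferential. In the setting of Theorem 5.3, contraction gives $\|y(d)-y^*(d)\|\lesssim\delta\|d\|$. For a standard Gaussian $d$, integration by parts gives $\mathbb E\,\mathrm Jy(d)=\mathbb E[y(d)d^{\mathrm T}]$, and likewise for $y^*$. By Bessel's inequality, these two averages differ by $\lesssim\sqrt q\,\delta$. The starred average belongs to the Clarke Jacobian of $s^*$ by (L). For the two-parameter programs of Theorem 5.4, a Clarke Jacobian element can thus be found to within $O(\delta)$, uniformly in $k$.

Theorem 5.4 uses very small values of $\delta$. The effect also occurs at ordinary working precision.

*Example 5.7.* Let $O_j$ be the rotation of the plane through $-\pi/2^{j+1}$, and let $\beta=\pi/2^l$. Define $u_1,\dots,u_l\in\mathbb R^2$ and a scalar $u_{l+1}$ by
$$
u_1=p,\qquad u_{j+1}=\rho\,O_j|u_j|\quad(j<l),\qquad u_{l+1}=\rho\,[\pm\sin\beta\ \ \cos\beta]\,|u_l| .
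$$
By induction, $|u_j|$ has polar angle in $[0,\pi/2^j]$. Hence $\pm u_{l+1}\ge0$ everywhere, and the gradient of $u_{l+1}$ has norm $\rho^l$ on every piece.

Write this system as $u=S_0|u|+C_0p$, where $\|S_0\|=\rho$ and $\|C_0\|=1$. Define $C=(C_0,-C_0)$, stacked vertically, and define $S$ by
$$
S(v,v)=(S_0v,-S_0v),\qquad S(v,-v)=(S_0^{\mathrm T}v,S_0^{\mathrm T}v).
$$
Then $S$ is symmetric with norm $\rho$, and $(u,-u)$ solves (3). The QP of the form (11) with
$$
H=2(I+S)^{-1}-I,\qquad B=-(I+S)^{-1}C
$$
has $4l+2$ variables and solution $\tilde x=(\max(u,0),\max(-u,0))$. For the two choices of sign, the data differ by at most $4\pi2^{-l}/(1-\rho)^2$, while the primal B-subdifferentials are at least $\rho^l$ apart.

Take $\rho=99/101$ and $l=70$. The two QPs have 282 variables and Hessians with spectrum in $[10^{-2},10^2]$. Their data agree to within $3\times10^{-17}$, yet every B-subdifferential element of one solution is more than $0.24$ away from every element of the other.

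## 6. Conclusions

With exact data, every nonsingular directions matrix yields a B-subdifferential element of the solution of an NLP satisfying LICQ and SSOSC. With inexact data, a fixed directions matrix can fail, while one chosen from the data gives an error proportional to the data error. For bounded conditioning and known index sets, the best proportionality constant is $2^k$ up to a factor $O(k)$. It is governed by the corank $k$ and is otherwise independent of the size of the program.

The index sets have been assumed known throughout; near a regular KKT point they can be identified by the techniques of [5]. Rounding errors committed inside Algorithm 1 have not been analyzed. It remains open whether the factor $k$ in (9) can be removed, and whether the optimal base $2$ can be attained at polynomial cost.

## References

[1] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

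[2] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

[3] M. Blondel et al., *Efficient and modular implicit differentiation*, in Advances in Neural Information Processing Systems 35, 2022.

[4] J. Bolte, E. Pauwels, and S. Vaiter, *Automatic differentiation of nonsmooth iterative algorithms*, in Advances in Neural Information Processing Systems 35, 2022.

[5] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[6] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[7] R. Grazzi, M. Pontil, and S. Salzo, *Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates*, arXiv:2403.11687, 2024.

[8] V. Kadets, *Coverings by convex bodies and inscribed balls*, Proc. Amer. Math. Soc., 133 (2005), pp. 1491–1495.

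[9] K. A. Khan and P. I. Barton, *A vector forward mode of automatic differentiation for generalized derivative evaluation*, Optim. Methods Softw., 30 (2015), pp. 1185–1212.

[10] S. M. Kakade and J. D. Lee, *Provably correct automatic subdifferentiation for qualified programs*, in Advances in Neural Information Processing Systems 31, 2018.

[11] K. G. Murty, *Computational complexity of parametric linear programming*, Math. Program., 19 (1980), pp. 213–219.

[12] Y. Nesterov, *Lexicographic differentiation of nonsmooth functions*, Math. Program., 104 (2005), pp. 669–700.

[13] F. Pacaud, *Sensitivity analysis for parametric nonlinear programming: A tutorial*, arXiv:2504.15851, 2025.

[14] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[15] P. Stechlinski, J. Jäschke, and P. I. Barton, *Generalized sensitivity analysis of nonlinear programs using a sequence of quadratic programs*, Optimization, 68 (2019), pp. 485–508.

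[16] P. Stechlinski, K. A. Khan, and P. I. Barton, *Generalized sensitivity analysis of nonlinear programs*, SIAM J. Optim., 28 (2018), pp. 272–301.

[17] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[18] M. Tsukamoto, *Macroscopic dimension of the $\ell^p$-ball with respect to the $\ell^q$-norm*, J. Math. Kyoto Univ., 48 (2008), pp. 445–454.

[19] W. M. G. van Bokhoven, *Piecewise-Linear Modelling and Analysis*, Ph.D. thesis, Technische Hogeschool Eindhoven, 1981.
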